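# Sequential Choice Queries over Arbitrary Catalogues: A log k Law for Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single noiseless interaction, asking a user to choose among k products is as good as any question with k answers. We study what remains of this fact over many rounds, when utilities are linear in d attributes and only products from a given catalogue may be shown. For every catalogue, every log-concave prior and every k ≥ 2, we show that O(d log(k/ε)/log k) + polylog(dk/ε) noiseless choice queries reduce the normalized expected regret to ε. Without a prior, for bounded weights, O(1 + d log(d/ε)/log k) queries suffice once k exceeds a fixed polynomial in d/ε. In fixed dimension, O(1 + log(1/ε)/log k) suffice for every k. None of these bounds depends on the size of the catalogue. In particular, for every k and exp(−d^c) ≤ ε ≤ min(1/100, 1/d), the worst-case number of queries under log-concave priors is Θ(1 + d log(1/ε)/log k), the same as for unrestricted k-answer questions.

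## 1 Introduction

A recommender that is unsure of a user's utility can display a few products and ask which she prefers. Viappiani and Boutilier [12] showed that, with noiseless responses, the set of k products with the highest expected utility of selection is also the choice query with the highest expected value of information. No other question with k answers does better [5].

These results look one step ahead. Over T rounds, unrestricted questions can have the user spell out her favorite member of an optimal recommendation set of size k^T. Choice queries face two obstacles. They reveal only a winner, and the catalogue may contain no k products that are comparably likely to win. Also, a choice does not reveal its margin, so a product that loses says little about its neighbors. It is thus unclear whether larger sets can deliver the factor log k that counting allows.

That factor is known to be attainable with artificial products [10], and with real products in two dimensions [13]. In higher dimensions, the best general guarantees we know for real products concern pairs and use the inference technique of Kane, Lovett, Moran and Zhang [8]. Zhang, Tatti and Gionis [14] need O(d log²(d/ε) log|X|) comparisons for a catalogue X. Cohen-Addad et al. [4] obtain a bound of the same form, and another that is linear in the magnitude of integer weights. Even after passing to an ε-net, log|X| can be of order d log(1/ε). The bounds with logarithmic dependence on accuracy are therefore quadratic in d, and they do not improve with k.

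We show that real products attain the counting bound, up to constant factors, in the three regimes listed in the abstract. The main tool is again the expected utility of a recommendation set. By tracking it as likely winners are removed, we find that a catalogue either contains a query all of whose answers are unlikely, or can be summarized by few products.

Section 2 describes the model and the benchmark. Section 3 proves the dichotomy, and Section 4 applies it to sequential elicitation. Proofs are in the appendix.

## 2 Underlying Decision Problem

The catalogue is a finite set X ⊂ ℝ^d of diameter at most 1. Option x has utility

$$u(x;w)=b_x+x\cdot w,$$

where b_x is known and w is not. We often omit w, and write u\*(S) = max_{x∈S} u(x). The *regret* of x is u\*(X) − u(x). Under a belief θ, the expected utility of selection is EUS(S;θ) = E_θ u\*(S).

A *choice query* shows at most k options of X, and the user selects a best one. A *policy* asks queries adaptively and then recommends one option. Responses are noiseless unless stated otherwise.

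A log-concave prior is one with a log-concave density, such as a Gaussian or the uniform distribution on a convex body. We take it to be *isotropic*, with mean zero and identity covariance. This can always be arranged by an affine change of coordinates. The unit of utility is then the largest prior standard deviation of a utility difference. An option x₀ maximizing b_x has regret at most ‖w‖, so we measure expected regret in units of √d.

The benchmark follows from a standard counting argument (compare [10]).

**Observation 1** *A policy that asks T arbitrary k-answer questions has expected utility at most that of an optimal recommendation set of size k^T. For d ≥ 2 and the standard Gaussian prior, there is a catalogue on which every such policy has expected regret at least √d·k^{−2T/(d−1)}/12. For w uniform on the unit sphere, the same holds without the factor √d.*

Choice queries cannot match unrestricted questions on every instance. Identifying the best of d unrelated options takes at least (d−1)/(k−1) choice queries, but only ⌈log_k d⌉ unrestricted ones. We therefore compare worst-case rates.

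## 3 Balanced Query Sets

Call a nonempty set S *(K,s)-balanced* under a belief ν if

$$\nu\big(u(x)\ge u^*(S)-s\big)\le 1/K\qquad\text{for all }x\in S .$$

When s = 0 we say *K-balanced*. Every answer to such a query carries at least log K bits.

**Lemma 1** *Let s > 0, and suppose that no subset of S is (K,s)-balanced under ν. Put Δ = EUS(S;ν) − min_{x∈S} E_ν u(x). Then S can be partitioned into at most 1 + 2KΔ/s groups such that each member x of a group Γ satisfies ν(u(x) ≥ u\*(Γ) − 2s) ≥ 1/(2K).*

Well-separated options are seldom nearly tied, so their groups must be small. We measure separation and diameter in the metric

$$\rho_\nu(x,y)=\big(E_\nu[u(x)-u(y)]^2\big)^{1/2}.$$

**Lemma 2** *Let ν be log-concave, let K exceed a universal constant, and put H = K^{11}. Suppose that A ⊆ X contains no δ-separated K-balanced set of size at most ⌈H⌉. Then, for D ≥ r ≥ 2δ, every subset of A of diameter at most D can be partitioned into at most H(D/r)^{11} parts of diameter at most r.*

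When balanced queries run out, the catalogue thus has bounded metric dimension, whatever d is. In such a catalogue, a fixed option rarely beats the options far from it by a small margin. Below, C₀ is the universal constant in facts (F1) and (F2) of the appendix.

**Lemma 3** *Let ν be log-concave, z an option, and F a nonempty set of at most n options. Let τ > 0, 0 < p ≤ 1/2, λ ≥ C₀ ln(4n/p) and B = H(32C₀λ/p)^{14}. Suppose that F satisfies the conclusion of Lemma 2 with δ = τ/(4λ), and that ρ_ν(x,z) > Bτ for all x ∈ F. Then*

$$\nu\big(0\le u(z)-u^*(F)\le\tau\big)\le p .$$

## 4 Sequential Choice Queries

Our main result covers every set size.

**Theorem 1** *There is a universal constant C such that the following holds. For every catalogue, every isotropic log-concave prior, every k ≥ 2 and every 0 < ε ≤ 1/2, some policy has expected regret at most ε√d and never asks more than*

$$C\,\frac{d\,\ln(k/\varepsilon)}{\ln k}+C\ln^{C}\!\frac{dk}{\varepsilon}$$

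*noiseless choice queries.*

The policy first asks balanced queries until none remain, which leaves poly(dk/ε) candidates. It then discards candidates that lie close to options known to lose by a sufficient margin. Since margins are unobserved, it does so under each plausible hypothesis about their scale. Lemma 3 limits how long a hypothesis needs to be kept. The use of random samples to discard a constant fraction of the candidates follows Clarkson [3] and [8].

For large query sets no prior is needed, and the number of rounds can be far below d.

**Theorem 2** *Let 0 < ε ≤ 1/2 and k > (600d³/ε²)². For every catalogue, some deterministic policy has regret at most ε for all ‖w‖ ≤ 1 and asks at most*

$$1+\frac{4d\,\ln(80d^3/\varepsilon^2)}{\ln k}$$

*choice queries. This remains true if the user may select any displayed option within ε²/(40d³) of the best one.*

Under logistic responses with parameter γ, a run of T queries violates this tolerance with probability at most Tk·exp(−γε²/(40d³)).

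**Theorem 3** *For each d there is a constant C_d such that the following holds. For every catalogue, every k ≥ 2 and every 0 < ε ≤ 1/2, some deterministic policy has regret at most ε for all ‖w‖ ≤ 1 and asks at most C_d(1 + ln(1/ε)/ln k) noiseless choice queries.*

Let T\*(d,k,ε) be the least number of noiseless choice queries that achieves expected regret ε√d on every catalogue and every isotropic log-concave prior.

**Corollary 1** *There is a universal c > 0 such that the following holds. Let d, k ≥ 2, ε ≤ 1/100 and ε ≤ 1/min(k,d). If ln(1/ε) ≤ d^c or k ≥ (d/ε)^{12}, then*

$$T^*(d,k,\varepsilon)=\Theta\Big(1+\frac{d\ln(1/\varepsilon)}{\ln k}\Big)$$

*with universal constants. For fixed d ≥ 2 the formula holds for all k ≥ 2 and ε ≤ 1/100, with constants depending on d. In each case the lower bound applies to arbitrary k-answer questions.*

## 5 Conclusions

In the regimes of Corollary 1, restricting a recommender to choices among real products costs only a constant factor in the worst case. Showing k products rather than two saves a factor of order log k.

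Our results bound queries, not running time, and the constant in Theorem 1 is large. We have not shown that the formula of Corollary 1 holds uniformly over all parameters, or for arbitrary priors when k is small and d is large. Those cases, and the rate under substantial response noise, remain open here.

## Appendix: Proofs

We use three standard facts about a log-concave ν. In the first two, Z is a nonconstant affine function, ‖Z‖ = (E_ν Z²)^{1/2}, and C₀ ≥ 1 is universal.

- **(F1)** ν(|Z| ≤ s) ≤ C₀s/‖Z‖ for s > 0 [2].
- **(F2)** ν(|Z| > C₀t‖Z‖) ≤ e^{−t} for t ≥ 1 [1]. Hence conditioning on an event of probability at least η multiplies ‖Z‖ by at most O(ln(e/η)).
- **(F3)** Conditioning on a convex set preserves log-concavity. If Z is concave, then s ↦ ν(Z ≥ s) is log-concave [11].

**Proof of Observation 1:** Once its coins are fixed, the policy has at most k^T possible recommendations. This gives the first claim.

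For the second, place the options on the sphere of radius 1/2, with b_x = 0, and let sin φ = k^{−T/(d−1)}. A spherical cap of angle φ ≤ π/2 has measure at most (sin φ)^{d−1}/2. So with probability at least 1/2, the direction of w makes an angle of at least φ with every possible recommendation. The expected regret relative to the whole sphere is then at least

$$E\|w\|\,(1-\cos\varphi)/4\ \ge\ E\|w\|\sin^2\varphi/8 .$$

For the Gaussian, E‖w‖ ≥ √(2d/π). Take X to be a sufficiently fine net of the sphere. ∎

**Proof of Lemma 1:** Repeatedly remove an option that violates balance. This orders S as x₁,…,x_N so that, with S_i = {x_i,…,x_N},

$$\nu\big(u(x_i)\ge u^*(S_i)-s\big)>1/K .$$

The values EUS(S_i;ν) are nonincreasing and lie in an interval of length Δ. Cut that interval into pieces of length s/(2K), and group the indices by piece.

Let j be the first index of a group Γ, and i any index in it. The variable u\*(S_j) − u\*(S_i) is nonnegative with mean at most s/(2K), so it exceeds s with probability at most 1/(2K). Since Γ ⊆ S_j, the claim follows. ∎

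**Proof of Lemma 2:** Let r ≥ 2δ. Suppose that S ⊆ A has N = ⌈H⌉ members, is (r/2)-separated, and has diameter at most Kr. No subset of S is balanced, so Lemma 1 applies with s = c₁r/K², for a small universal c₁.

Suppose a group had ⌈4K⌉ members. Their events in Lemma 1 have probabilities summing to at least 2. Two of these events occur together only if the two utilities differ by at most 2s, which by (F1) has probability at most 4C₀s/r. Bonferroni's inequality gives 1 ≥ 2 − (5K)²·4C₀c₁/K², which is false for small c₁. So every group has fewer than 5K members.

For each x ∈ S we have E max_y(u(y) − u(x)) ≤ (Σ_y ρ_ν(x,y)²)^{1/2}, so Δ ≤ Kr√N. Therefore

$$N\le 5K(1+2K\Delta/s)=O(K^5\sqrt N).$$

This gives N = O(K^{10}), a contradiction for large K.

Thus, in a set of diameter at most Kr, a maximal (r/2)-separated subset has at most H members. Assigning each option to its nearest member gives at most H parts of diameter at most r. Apply this at the ⌈log_K(D/r)⌉ successive scales. ∎

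**Proof of Lemma 3:** We may assume ν(u(z) ≥ u\*(F)) > p. For D = 2^jBτ, j ≥ 0, consider the shell of options in F with D < ρ_ν(x,z) ≤ 2D. Put α = pD/(8C₀), so that α ≥ τ. The shell has diameter at most 4D, so it splits into at most H(32C₀λ/p)^{11} parts of diameter at most α/λ.

Fix a part Γ and a member x′, and let Z = u(z) − u\*(Γ). By (F2), u\*(Γ) ≤ u(x′) + α except with probability p/4. By (F1), |u(z) − u(x′)| ≤ 2α has probability at most p/4. Hence ν(0 ≤ Z ≤ α) ≤ p/2. Since ν(Z ≥ 0) > p, we get ν(Z ≥ α) ≥ p/2.

Z is concave and has no atoms. By (F3), ν(Z ≥ τ) ≥ ν(Z ≥ 0)(p/2)^{τ/α}, so

$$\nu(0\le Z\le\tau)\le(\tau/\alpha)\ln(2/p).$$

The event in the lemma implies this event for some part. Summing over parts and shells gives at most

$$H(32C_0\lambda/p)^{11}\cdot\frac{16C_0\ln(2/p)}{pB}\le p .\qquad∎$$

**Proof of Theorem 1:** It suffices to obtain regret O(ε√d) and rescale ε.

A *tournament* finds the best member of a set Q with ⌈(|Q|−1)/(k−1)⌉ queries, and the policy remembers only its winner. A query of constant size can be simulated by a tournament, so we may assume that k exceeds a large constant. Put

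$$K=k^{1/132},\qquad H=K^{11},\qquad L=\ln(dk/\varepsilon),\qquad \Lambda=\sqrt d/\varepsilon .$$

The policy keeps a champion z, initially x₀, which is replaced only by an option that beats it. It recommends z, so its regret never exceeds ‖w‖.

Users with ‖w‖ > Λ contribute at most d/Λ = ε√d to the expected regret. We therefore condition the prior on ‖w‖ ≤ Λ, and stop if an answer of probability zero occurs. We also discard options with b_x < b_{x₀} − Λ. All utility differences are now at most 2Λ, and an event of probability O(ε²) costs O(ε√d). The current posterior θ is always log-concave.

Let η = e^{−C₁L}, with C₁ a large constant. The basic procedure is as follows.

> **Split(A,E,δ)**, for a convex event E. While θ(E) ≥ η and A contains a set of size at most k that is δ-separated and K-balanced under θ|E, ask that set and update θ. If θ(E) < η, report "negligible". Otherwise return θ|E.

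Lemma 2 applies to A under any returned belief.

*Step 1: reducing the catalogue.* Run Split(X, ℝ^d, ε). By Lemma 2, X splits into at most n = H(√d/ε²)^{11} = e^{O(L)} parts of diameter at most 2ε. Let A contain one option from each part.

If θ has mean μ and covariance Σ, then options in the same part differ in utility by at most 2ε(1 + ‖Σ^{−1/2}(w−μ)‖). So restricting to A loses at most 2ε(1 + √d) in expectation.

*Step 2: the elimination policy.* The *scales* are τ = 2^jε√d for 0 ≤ j < J, where J = O(L) is chosen so that the largest scale is at least 2Λ. Put

$$\lambda=C_0\ln(n^2/\eta),\quad a=\lceil\log_2(1/\eta)\rceil,\quad m=aJ+1,\quad p=\frac1{2m},\quad h=400m^2 .$$

For large C₁ we have η ≤ p/4, so λ is as Lemma 3 requires. Take B from that lemma, and let G = H(4Bλ)^{11}. Then G = H^{12}L^{O(1)} = kL^{O(1)}.

The policy works in epochs. An epoch that starts with |A| = N uses the rates

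$$q_1=100m^2G/N,\qquad q_2=200m^2h\,q_1,\qquad q_3=100m\,q_2 .$$

The number M = q₃N = kL^{O(1)} does not depend on N. If N ≤ M, the policy finishes with a tournament on A ∪ {z}.

Otherwise all three rates are below 1. A *q-sample* includes each option independently with probability q, using fresh coins. The epoch is abandoned if its samples exceed 300M options in total. It begins by replacing z with the best of z and a q₃-sample of A, after which z stays fixed. It sets R = A, makes all scales active, and does the following for i = 1,…,m.

1. Draw a q₂-sample P_i of R, and end the epoch if |P_i| < ih. By repeated tournaments find its (ih)-th best member y_i. End the epoch if a member of P_i beats z, or if i > 1 and y_i beats y_{i−1}.

2. If i > 1, then y_i belongs to one of the sets F_{i−1,τ} defined below. Give one such scale τ a *strike*. Retire τ if it now has a strikes.

3. For each active τ, let E_{i,τ} = {w : u(z) − u(y_i) ≤ τ} and run Split(R, E_{i,τ}, τ/(4λ)). If it reports "negligible", retire τ. Otherwise let ρ_{i,τ} be the metric of the returned belief, and set F_{i,τ} = {x ∈ R : ρ_{i,τ}(x,z) > Bτ}. Let N_i consist of the options of R that lie in none of these sets.

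4. Draw a q₁-sample Q_i of N_i, and run a tournament on Q_i ∪ {y_i}. If y_i wins, delete from A each x ∈ N_i that, for every active τ, is within ρ_{i,τ}-distance τ/(2λ) of some member of Q_i. In either case remove N_i from R.

If all m iterations are completed, every scale has been retired and R is empty. We allow at most C₂L epochs, with C₂ a large constant. The number of tournaments and calls to Split is then bounded by some V = L^{O(1)}. All tournaments together use L^{O(1)} queries.

*Step 3: deletions are safe.* Within an epoch, the gaps g_i = u(z) − u(y_i) of the iterations that pass item 1 are nonnegative and nondecreasing. So w ∈ E_{i,τ} implies w ∈ E_{j,τ} for j ≤ i. We exclude three kinds of error.

First, w may lie in an event reported negligible. This has probability at most η per call.

Second, w may lie in E_{i,τ} while some pair in R has |u(x) − u(x′)| > λρ_{i,τ}(x,x′). By (F2), this has probability at most η per call.

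Third, w may lie in E_{i,τ} at the iteration i at which τ receives its a-th strike. Fix an epoch, a scale τ, and iterations i₁ < … < i_a. Let D_j be the event that τ is struck at i₁,…,i_j and that w ∈ E_{i_j,τ}. Let D₀ be the sure event.

Put i = i_{j+1}. The event D_{j+1} requires the earlier strikes, w ∈ E_{i−1,τ}, and

$$0\le u(z)-u^*(P_i\cap F_{i-1,\tau})\le\tau. \tag{1}$$

Condition on the history at the end of the call that defined ρ_{i−1,τ}, and on w ∈ E_{i−1,τ}. That history determines the earlier strikes and F_{i−1,τ}, and the conditional law of w is the returned belief. All of F_{i−1,τ} stays in R, and the coins that define P_i are independent of w. By Lemma 3, (1) has conditional probability at most p.

The earlier strikes together with w ∈ E_{i−1,τ} imply D_j. Hence Pr(D_{j+1}) ≤ p·Pr(D_j). Summing over the choices of iterations bounds the third error by (mp)^a ≤ η.

For large C₁, the errors have total probability at most ε². Suppose that none occurs and that x is deleted at iteration i. Let τ be the smallest scale with g_i ≤ τ. This scale is still active, so some x′ ∈ Q_i satisfies

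$$u(x)\le u(x')+\tau/2\le u(z)-g_i+\tau/2 .$$

Either g_i > τ/2 or τ = ε√d. In both cases u(x) ≤ u(z) + ε√d/2. These losses do not accumulate, because the champion only improves.

*Step 4: epochs make progress.* Fix a w without ties, and the history before an epoch. Let r_i be the rank of y_i in R. If P_i is too small, define r_i by extending R with infinitely many inferior dummy options. Then r_i is negative binomial, with mean ih/q₂ and variance at most ih/q₂². Consider five bad events.

- Some P_i contains an option that beats z. In expectation at most 1/q₃ options of A beat z, so this has probability at most mq₂/q₃ = 0.01.
- Some r_i differs from its mean by h/(2q₂) or more. By Chebyshev's inequality, this has probability at most 4m²/h = 0.01.
- Some Q_i contains an option that beats y_i, although r_i ≤ 2mh/q₂. This has probability at most 2m²hq₁/q₂ = 0.01.
- The samples exceed 300M options. This has probability at most 0.01.
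- For each i and active τ, use Lemma 2 to split N_i into at most G parts of ρ_{i,τ}-diameter at most τ/(2λ). The bad event is that more than N/4 options lie in parts missed by the corresponding Q_i. A part of size t contributes t(1−q₁)^t ≤ 1/q₁ in expectation. The expected total is at most mJG/q₁ ≤ N/100, so this has probability at most 0.04.

Suppose none occurs. Since r_i increases while R shrinks, y_i never beats y_{i−1}. So the epoch can end early only because P_i is too small. It therefore ends with |R| ≤ 2mh/q₂ ≤ N/4. Of the options removed from R, all but N/4 have been deleted from A.

Each epoch thus halves A with conditional probability at least 0.9. By a Chernoff bound, C₂L epochs reach the final tournament except with probability ε².

*Step 5: counting the queries asked by Split.* Fix the policy's coins. We bound the probability that Split asks T queries in total.

Consider a call that asks t queries. Its first t−1 answers multiply the unnormalized mass of E by at most K^{−(t−1)}, and they leave θ(E) ≥ η. Their joint conditional probability is therefore at most K^{−(t−1)}/η. It follows that any transcript ending with the T-th Split answer has probability at most

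$$K^{-T}(K/\eta)^V. \tag{2}$$

By (F2), every set asked by Split is δ′-separated under θ itself, where

$$\delta'=\Omega\big(\min\{\varepsilon,\ \varepsilon\sqrt d/L^2\}\big)\ge(\varepsilon/k)^{O(1)} .$$

Let w̃ = w + σξ, where ξ is an independent standard Gaussian vector and σ = δ′ε²/(C₀k³) ≤ 1. Call a Split query *mispredicted* if its winners under w and w̃ differ. This requires |u(x) − u(y)| ≤ σ|ξ·(x−y)| for some displayed pair. By (F1), it has probability at most C₀k²σ/δ′ = ε²/k.

By Markov's inequality, except with probability 2ε², we have ‖w̃‖ ≤ 2Λ and at most T/k of the first T Split queries are mispredicted.

For a given w̃, a transcript is specified by the positions of the mispredictions, their answers, and the tournament winners. So at most

$$2^Tk^{T/k}(n+1)^V\le4^T(n+1)^V$$

transcripts have that few mispredictions. Given any transcript, the density of w̃ is at most (2πσ²)^{−d/2}. This bound times the volume of the ball of radius 2Λ is at most (4/(εσ))^d. Integrating over that ball and using (2), the probability of reaching T queries is at most

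$$2\varepsilon^2+\Big(\frac4{\varepsilon\sigma}\Big)^{d}\Big(\frac4K\Big)^{T}\Big(\frac{(n+1)K}{\eta}\Big)^{V}.$$

We have K ≥ 16 and ln(1/σ) = O(ln(k/ε)). So this is at most 3ε² for some T = O(d ln(k/ε)/ln k) + L^{O(1)}. Stop the policy if it reaches that number. Together with Steps 1, 3 and 4, this proves the theorem. ∎

**Proof of Theorem 2:** Discard options with b_x < b_{x₀} − 1, so that utility differences are at most 2. Put δ = ε/(2d), s = δ²/(5d) and K = k^{1/4}. The policy maintains a convex body P containing w, initially the unit ball 𝔹.

By John's theorem [7], there are a point c and a positive definite U with c + U𝔹 ⊆ P ⊆ c + dU𝔹. Here ‖U‖ ≤ 1. Scan the options in decreasing order of u(·;c), and keep x if ‖U(x−y)‖ ≥ δ for every y already kept. Throughout P, the best kept option has regret at most dδ = ε/2. If fewer than k options are kept, show them and recommend the answer.

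Otherwise take k of the kept options. We claim that some subset of them is (K,s)-balanced under the uniform belief on P. If not, let Γ be a group from Lemma 1, fix x₁ ∈ Γ, and for x ∈ Γ put

$$P_x=\{w\in P: u(x)\ge u^*(\Gamma)-2s\},\qquad v_x=U^2(x-x_1)/d .$$

We show that the translates P_x + v_x are disjoint, a device that goes back to [6, 9]. If w′ ∈ P_x and w″ ∈ P_y, then (x−y)·(w′−w″) ≥ −4s. If also w′ + v_x = w″ + v_y and x ≠ y, the left side equals −‖U(x−y)‖²/d ≤ −5s, a contradiction.

The translates lie in P + (P−c)/d, whose volume is at most e·vol(P). Each has volume at least vol(P)/(2K), so |Γ| ≤ 6K. Since Δ ≤ 2, Lemma 1 gives

$$k\le6K(1+4K/s)\le30\sqrt k/s .$$

This contradicts k > (30/s)², which proves the claim.

Ask the balanced set S. If the answer is y, intersect P with {u(y) ≥ u\*(S) − s}. The volume falls by a factor of at least K. Every answer is within s/2 of the best displayed option, so P always contains the points of 𝔹 within s/2 of the true w. Hence vol(P) ≥ (s/4)^d vol(𝔹). There are at most d ln(4/s)/ln K such rounds, followed by the final query. ∎

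**Proof of Theorem 3:** Constants in this proof depend on d. By simulating queries with tournaments, we may assume that k is large.

Discard options with b_x < b_{x₀} − 1, and represent x by (b_x, x) ∈ ℝ^{d+1}. Utility is then linear, with gradient of norm at most 2. Put ε′ = ε/(4d+4). Whenever the surviving options have width at most ε′ in some direction, project that direction out. On the survivors, u stays within e₀ = (d+1)ε′ of an affine function of the projected points. Let D be the current dimension.

While D ≥ 1, perform the following phase. By John's theorem, choose coordinates in which the convex hull of the survivors lies between concentric balls of radii 1/D and 1. Put t = k^{−1/(2D²)} and r = c′t^D, with c′ small. Take an r-net of the survivors with at most (3/r)^D ≤ k members, and ask for its best member y₀.

For j = 1,…,D, let S_j consist of the net points at distance at least t from the affine hull of y₀,…,y_{j−1}. Ask for its best member y_j. The sets S_j are nonempty because t + r < 1/D. They are nested, so the utilities u(y_j) are nonincreasing.

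Let g = u(y₀) − u(y_D), and let v be the gradient of the affine approximation. Then |v·(y_j − y₀)| ≤ g + 2e₀ for all j. The vectors y_j − y₀ have norm at most 2, and their determinant is at least t^D in absolute value. For small c′ this gives r‖v‖ ≤ g + 2e₀.

Every option within r of S_D therefore has utility at most

$$u(y_D)+g+4e_0=u(y_0)+\varepsilon .$$

Delete these options, and keep as champion the best y₀ seen so far.

The remaining options lie within 2t of a hyperplane. The volume of their hull is therefore multiplied by O(t), which is at most √t. In the original coordinates that volume is O(1), and it is Ω(ε^D) until the next projection. So each dimension lasts O(1 + ln(1/ε)/ln k) phases of at most D + 2 queries.

When D = 0, the utilities of the survivors differ by at most 2e₀. Recommend the better of any survivor and the champion. ∎

**Proof of Corollary 1:** Observation 1 gives T\* ≥ (d−1) ln(1/(12ε))/(2 ln k) > 0, which is the lower bound.

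Theorems 2 and 3 extend to isotropic priors. Rescale the ball of radius 2√d/ε to the unit ball, and run the policy with accuracy ε²/4. Stop at its query budget, and compare its recommendation with x₀. Users inside and outside the ball each contribute at most ε√d/2. This settles the case of fixed d. It also settles the case k ≥ (d/ε)^{12}, in which ε ≤ 1/d.

In the remaining case k < (d/ε)^{12}, and the assumption on ε gives k ≤ ε^{−24}. So the first term of Theorem 1 is O(d ln(1/ε)/ln k), a quantity that is Ω(d). The second term is O(d) when ln(1/ε) ≤ d^{1/C}. ∎
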